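\documentclass[12pt,english]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\TV}{d_{\rm TV}}
\newcommand{\Kol}{d_{\rm Kol}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title[Total variation and Kolmogorov distances]
{Sharp comparison of the total variation and Kolmogorov distances between
second degree polynomials in normal random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
If two second degree polynomials in normal random variables are at Kolmogorov
distance $\Delta$, then their total variation distance is at most
$C\Delta\log(e/\Delta)$, where $C$ is an absolute constant. This is sharp
already for norms of centered normal vectors: in $\R^n$, the largest total
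variation distance at Kolmogorov distance at most $\delta$ is of order
$\delta\min\{n,\log(e/\delta)\}$. For norms of shifted vectors the ratio of the
two distances can exceed $c(\varepsilon)n^{2-\varepsilon}$, for every
$\varepsilon>0$.
\end{abstract}

\noindent
Keywords: Gaussian quadratic form, total variation distance, Kolmogorov distance

\noindent
AMS Subject Classification: 60E15, 60E10, 60G15, 41A50

\section{Introduction}

Let $Z=(Z_1,\ldots,Z_n)$ have independent standard normal components.
For random variables $\xi_1,\xi_2$ with distribution functions $F_1,F_2$, put
$$
\TV(\xi_1,\xi_2):=\sup_{\phi\in C_0^\infty(\R),\ |\phi|\le1}
\mathbb{E}\bigl[\phi(\xi_1)-\phi(\xi_2)\bigr],\qquad
\Kol(\xi_1,\xi_2):=\|F_1-F_2\|_\infty .
$$
Thus $\TV$ is the variation of $F_1-F_2$, and $2\Kol\le\TV\le2$.
We ask to what extent the first inequality can be reversed when $\xi_1=f(Z)$ and
$\xi_2=g(Z)$, where $f$ and $g$ are polynomials of degree at most two.

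The question arises from a paper of Kosov \cite{Kos}. Improving a result of
Zintout \cite{Zin}, he bounded $\TV(f(Z),g(Z))$ linearly in $\|f(Z)-g(Z)\|_2$
when the quadratic part of $g$ has rank at least three. He then compared his
bound with the following one of G\"otze, Naumov, Spokoiny and Ulyanov
\cite{GNSU}. Let $X,Y$ be centered normal vectors with covariance matrices
$\Sigma_X,\Sigma_Y$, let $\lambda_{1X}\ge\lambda_{2X}\ge\ldots$ be the
eigenvalues of $\Sigma_X$, let $\Lambda_{kX}^2=\sum_{j\ge k}\lambda_{jX}^2$, and
use the same notation for $Y$. Then
\begin{equation}\label{GNSU}
\Kol(|X|,|Y-a|)\le C\beta,\qquad
\beta:=\Bigl(\frac1{\sqrt{\Lambda_{1X}\Lambda_{2X}}}
+\frac1{\sqrt{\Lambda_{1Y}\Lambda_{2Y}}}\Bigr)
\bigl(\|\Sigma_X-\Sigma_Y\|_{(1)}+|a|^2\bigr),
\end{equation}
where $\|\cdot\|_{(1)}$ is the nuclear norm. The total variation bound in
\cite{Kos} has the larger factor $(\lambda_{1X}\lambda_{2X})^{-1/2}$ and decays
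more slowly as $a\to0$. This raises the question of how much must be lost, in
general, when $\Kol$ is replaced with $\TV$ for these distributions.

Earlier comparisons of $\TV$ with weaker distances rest on the smoothness of the
densities, see \cite{NP}, \cite{BKZ}, \cite{Kos18} and the recent account in
\cite{KZ}. In degree two, the estimate of \cite{Kos18} has the exponent $1/3$ at
the Kantorovich--Rubinstein distance. For normalized variances it gives
$\TV\le C(\Delta\log(e/\Delta))^{1/3}$, where $\Delta=\Kol$. Exponents close to
one are known under strong nondegeneracy assumptions \cite{BCP}. Another
classical approach is to count the crossings of the two distributions. For
weighted sums of gamma variables, crossings were studied by Diaconis and Perlman
\cite{DP} and by Yu \cite{Yu}, mainly for weights ordered by majorization.

We prove (see Theorem \ref{T1}) that, for all $f,g$ of degree at most two,
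\begin{equation}\label{main1}
\TV\bigl(f(Z),g(Z)\bigr)\le C\Delta\log(e/\Delta),\qquad
\Delta=\Kol\bigl(f(Z),g(Z)\bigr),
\end{equation}
with an absolute constant $C$. Nothing is assumed about the dimension, the
variances or the eigenvalues, and the densities may be unbounded.

The logarithm cannot be replaced with a smaller function. We show (see Theorem
\ref{T2}) that, uniformly in $n\ge1$ and $\delta\in(0,1]$,
\begin{equation}\label{main2}
\sup\bigl\{\TV(|X|,|Y|)\colon\Kol(|X|,|Y|)\le\delta\bigr\}
\asymp\delta\min\{n,\log(e/\delta)\},
\end{equation}
where the supremum is over centered normal vectors in $\R^n$. In particular, the
two distances are not equivalent uniformly in the dimension. Lower bounds on any
fixed number of eigenvalues do not change this (see Remark \ref{rem}).

Shifts change the dependence on $n$. For every $\varepsilon>0$ and every $n$ we
construct (see Theorem \ref{T3}) centered normal vectors $X,Y$ in $\R^n$ and
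$a\in\R^n$ with
\begin{equation}\label{main3}
\TV(|X-a|,|Y-a|)\ge c(\varepsilon)\,n^{2-\varepsilon}\,\Kol(|X-a|,|Y-a|)>0 .
\end{equation}
We do not determine the exact order in $n$ for shifted vectors. Finally,
\eqref{main1} shows that \eqref{GNSU} holds in total variation up to a
logarithm (see Corollary \ref{cor}).

Let us describe the proof of \eqref{main1}. We split the difference of the
densities into dyadic frequency bands, of which $O(\log(1/\Delta))$ matter.
A band contributes at most $\Delta$ times a number that measures the growth of
the difference of the characteristic functions off the real axis. This number
plays the role of the doubling index in unique continuation, and it may be of
order $\log(1/\Delta)$ for a single band. The main point is that its sum over
all bands is still $O(\log(1/\Delta))$, because it is controlled by the growth
of one polynomial and the sum telescopes.

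Below, $C$ and $c$ are positive absolute constants unless stated otherwise,
$\hat u(t)=\int e^{itx}u(x)\,dx$, and $\|G\|_E=\sup_E|G|$. We use without
comment that both distances are invariant under increasing homeomorphisms, that
$\TV$ is lower semicontinuous under convergence in law, and that $\Kol$ is
continuous under it when the limit laws have no atoms.

\section{Proof of the upper bound}

\begin{theorem}\label{T1}
There is an absolute constant $C$ such that, for every $n$ and all polynomials
$f,g$ of degree at most two on $\R^n$ with $\Delta:=\Kol(f(Z),g(Z))>0$, one has
$$
\TV\bigl(f(Z),g(Z)\bigr)\le C\Delta\log(e/\Delta).
$$
\end{theorem}

Let $I=[3/4,1]$, and let $U_1\subset U_2\subset U$ be the closed discs with
center $1$ and radii $0.5$, $0.6$, $0.7$. They lie in the sector
$|\arg t|\le\pi/4$, where
\begin{equation}\label{sector}
|1-i\lambda t|\ge c(1+|\lambda t|),\qquad\lambda\in\R .
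\end{equation}
We use the two-constants theorem (see \cite[Section 4.3]{Ran}). Let $E_0$ be a
closed disc, and let $E,E_1$ be segments or closed discs in its interior. There
is $\theta\in(0,1)$, depending only on these sets, such that
$\|G\|_{E_1}\le\|G\|_E^\theta\|G\|_{E_0}^{1-\theta}$ for every $G$ holomorphic
near $E_0$. Hence
\begin{equation}\label{two}
\|G\|_{E_0}\le A\|G\|_{E_1}\quad\Longrightarrow\quad
\|G\|_{E_0}\le A^{1/\theta}\|G\|_E .
\end{equation}

After a rotation, a polynomial of degree at most two in $Z$ takes the form
$$
\xi=\mu+\sum_j\Bigl(\frac{\lambda_j}2(Z_j^2-1)+b_jZ_j\Bigr),
$$
with variance $\sigma^2=\sum_j(\lambda_j^2/2+b_j^2)$. Its characteristic
function is $\varphi=e^K$, where
\begin{equation}\label{K}
K(t)=i\mu t-\sum_j\Bigl(\frac12\log(1-i\lambda_jt)+\frac{i\lambda_jt}2
+\frac{b_j^2t^2}{2(1-i\lambda_jt)}\Bigr)
\end{equation}
is holomorphic for ${\rm Re}\,t>0$. We have
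\begin{align}
K'(t)&=i\mu-\sum_j\Bigl(\frac{\lambda_j^2t}{2(1-i\lambda_jt)}
+\frac{b_j^2t(2-i\lambda_jt)}{2(1-i\lambda_jt)^2}\Bigr),\label{K1}\\
K''(t)&=-\sum_j\Bigl(\frac{\lambda_j^2}{2(1-i\lambda_jt)^2}
+\frac{b_j^2}{(1-i\lambda_jt)^3}\Bigr).\label{K2}
\end{align}
For $r>0$ put
\begin{align*}
\psi(r)&:=-\log|\varphi(r)|=\sum_j\Bigl(\frac14\log(1+\lambda_j^2r^2)
+\frac{b_j^2r^2}{2(1+\lambda_j^2r^2)}\Bigr),\\
V(r)&:=\sum_j\Bigl(\frac{\lambda_j^2r^2}{(1+|\lambda_j|r)^2}
+\frac{b_j^2r^2}{(1+|\lambda_j|r)^3}\Bigr).
\end{align*}

\begin{lemma}\label{L1}
{\rm (i)} The function $\psi$ is nondecreasing, $\psi(2r)\le4\psi(r)$, and
$$
\tfrac14\log(1+2\sigma^2r^2)\le\psi(r)\le\sigma^2r^2/2 .
$$

{\rm (ii)} For every integer $N$ one has $\sum_{k\le N}V(2^k)\le C\psi(2^N)$.

{\rm (iii)} For every $r>0$ there is $a\in\R$ such that
$\varphi(rz)=e^{iaz}\Phi(z)$, where $|\Phi'/\Phi|\le CV(r)$ on $U$.
\end{lemma}

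\begin{proof}
(i) Only the lower bound needs comment. With $x_j=\lambda_j^2r^2$ and
$y_j=b_j^2r^2$, the $j$-th term of $\psi$ is at least
$\frac14\log(1+x_j+2y_j)$, and $\prod_j(1+x_j+2y_j)\ge1+2\sigma^2r^2$.

(ii) We have $V(2^k)\le4V(s)$ for $s\in[2^{k-1},2^k]$, and
$$
\int_0^rV(s)\frac{ds}s\le\sum_j\Bigl(\frac12\log(1+\lambda_j^2r^2)
+\frac{b_j^2r^2}{2(1+|\lambda_j|r)^2}\Bigr)\le2\psi(r).
$$

(iii) Take $a=r\,{\rm Im}\,K'(r)$. Then
$\Phi'(z)/\Phi(z)=rK'(rz)-rK'(r)-r\psi'(r)$. By \eqref{sector} and \eqref{K2},
$r^2|K''(rz)|\le CV(r)$ on $U$. Also
$$
0\le r\psi'(r)=\sum_j\Bigl(\frac{x_j}{2(1+x_j)}+\frac{y_j}{(1+x_j)^2}\Bigr)
\le4V(r).
$$
The lemma is proved.
\end{proof}

We say that a function $w$ has \emph{index at most $m$ at scale $r$} if
$$
w(rz)=e^{ia_1z}G_1(z)+e^{ia_2z}G_2(z),\qquad z\in[1/2,3/2],
$$
where $a_1,a_2\in\R$, the functions $G_p$ are holomorphic near $U$, and
$$
\|G_p\|_U\le e^m\|w(r\,\cdot)\|_I,\qquad p=1,2 .
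$$
By Lemma \ref{L1}(iii), $\varphi$ has index at most $CV(r)$ at scale $r$.

We need Ehrenpreis cutoff functions (cf.\ \cite[Sections 1.3, 1.4]{Hor}). Fix an
even smooth function $0\le\chi\le1$ that equals $1$ on $[-9/8,9/8]$ and vanishes
outside $[-11/8,11/8]$. Let $\chi_m$ be the convolution of $\chi$ with $m$
copies of the uniform distribution on $[-\frac1{8m},\frac1{8m}]$. Then
$\chi_m=1$ on $[-1,1]$, $\chi_m=0$ outside $[-3/2,3/2]$, $|\chi_m'|\le C$, and
$|\chi_m^{(j)}|\le(8m)^j$ for $j\le m$. The inverse Fourier transform
$\check\chi_m$ satisfies $|\check\chi_m|\le|\check\chi|$. So Bernstein's
inequality gives
\begin{equation}\label{bern}
\|\check\chi_m'\|_1\le C .
\end{equation}

\begin{lemma}\label{L2}
Let $u\in L^1(\R)$ be real, let $r>0$, and let
$\eta(z)=\chi_{m'}(z)-\chi_{m''}(2z)$. Define $v$ by
$\hat v(t)=\eta(t/r)\hat u(t)$.

{\rm (a)} One has $\|v\|_\infty\le Cr\|D\|_\infty$, where
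$D(x)=\int_{-\infty}^xu(y)\,dy$.

{\rm (b)} If $\hat u(rz)=e^{iaz}G(z)$ on $[1/2,3/2]$ with $a\in\R$ and
$G\in C^1$, then $\|v\|_1\le C\sup_{[1/2,3/2]}(|G|+|G'|)$.

{\rm (c)} Let $m:=\min\{m',m''\}\ge2$ and $\max\{m',m''\}\le3m$. If $\hat u$ has
index at most $m$ at scale $r$, then $\|v\|_1\le Cmr^{-1}\|v\|_\infty$.
\end{lemma}

\begin{proof}
By scaling we may take $r=1$. On the positive half-line, $\eta$ is supported in
$[1/2,3/2]$ and equals $1$ on $I$. Also
$$
v(x)=\frac1\pi\,{\rm Re}\int_{1/2}^{3/2}e^{-itx}\eta(t)\hat u(t)\,dt .
$$
Claim (a) follows from $v=D*\check\eta'$ and \eqref{bern}. Claim (b) follows
from the inequality $\|\check F\|_1\le C(\|F\|_2+\|F'\|_2)$ applied to
$F=\eta G{\bf 1}_{(0,\infty)}$.

In (c) we have $\|\hat u\|_I=\|\hat v\|_I\le\|v\|_1$, and so
$\|G_p\|_U\le e^m\|v\|_1$. For $j\le m$ we have $|\eta^{(j)}|\le(72m)^j$ and, by
Cauchy's estimate, $|G_p^{(j)}|\le(5m)^j\|G_p\|_U$ on $[1/2,3/2]$. Therefore
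$|(\eta G_p)^{(m)}|\le(C_1m)^m\|v\|_1$ with $C_1=77e$. Integrating by parts $m$
times, we get
$$
|v(x)|\le\frac{\|v\|_1}\pi\sum_{p=1}^2\Bigl(\frac{C_1m}{|x-a_p|}\Bigr)^m .
$$
Let $R=6C_1^2m$ and $E=\{x\colon\min_p|x-a_p|\le R\}$. Since $m\ge2$,
$$
\int_{\R\setminus E}|v|\,dx\le\frac{4R}{\pi(m-1)}\,(6C_1)^{-m}\|v\|_1
\le\frac12\|v\|_1 .
$$
Hence $\|v\|_1\le2\int_E|v|\,dx\le8R\|v\|_\infty$. The lemma is proved.
\end{proof}

Now let $\xi_1,\xi_2$ be two polynomials with different laws. We attach the
subscript $p=1,2$ to the objects defined by $\xi_p$, and from now on write
$V=V_1+V_2$. Put
$$
w=\varphi_1-\varphi_2,\qquad h=K_1-K_2,\qquad
\Pi(t)=\prod(1+\lambda^2t^2)^2,
$$
where the product runs over the coefficients $\lambda_j$ of both polynomials.
By \eqref{K1},
$$
H(t):=t\,h'(t)\,\Pi(t)
$$
is a nonzero polynomial with $H(0)=0$. Let $M(r)=\max_{|t|=r}|H(t)|$.

\begin{lemma}\label{L3}
For every $r>0$ the function $w$ has index at most $C\nu(r)$ at scale $r$, where
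$$
\nu(r):=1+V(r)+\log\frac{M(4r)}{M(2r)} .
$$
\end{lemma}

\begin{proof}
Write $\nu=\nu(r)$ and $y(z)=h(rz)$. Applying \eqref{two} with
$E_0=\{|z|\le4\}$, $E_1=\{|z|\le2\}$ and $E=U_1$, we get
$\|H(r\,\cdot)\|_U\le e^{C\nu}\|H(r\,\cdot)\|_{U_1}$. By \eqref{sector}, the
logarithmic derivative of $z\Pi(rz)$ is bounded on $U$ by $C(1+V(r))$. Since
$y'(z)=H(rz)/(z\Pi(rz))$, it follows that
$\|y'\|_U\le e^{C\nu}\|y'\|_{U_1}$. For every constant $\gamma\in\mathbb{C}$,
Cauchy's estimate now gives
$$
\|y-\gamma\|_U\le|y(1)-\gamma|+\|y'\|_U\le(1+10e^{C\nu})\|y-\gamma\|_{U_2}.
$$
A second application of \eqref{two} yields
\begin{equation}\label{doubling}
\|y-\gamma\|_U\le e^{C_2\nu}\|y-\gamma\|_I
\end{equation}
with an absolute constant $C_2>0$.

By symmetry we may assume that $|\varphi_1(r)|\le|\varphi_2(r)|$. Write
$\varphi_p(rz)=e^{ia_pz}\Phi_p(z)$ as in Lemma \ref{L1}(iii), and let
$\epsilon=\|e^y-1\|_I$. Since $w=\varphi_2(e^h-1)$, we have
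$$
\|w(r\,\cdot)\|_I\ge e^{-C\nu}\epsilon\,|\varphi_2(r)|,\qquad
\|\Phi_p\|_U\le e^{C\nu}|\varphi_2(r)| .
$$
If $\epsilon\ge\frac12e^{-C_2\nu}$, take $G_1=\Phi_1$ and $G_2=-\Phi_2$.
Otherwise $\epsilon<1/2$, and since $I$ is connected there is
$\gamma\in2\pi i\mathbb{Z}$ with $\|y-\gamma\|_I\le2\epsilon$. By
\eqref{doubling}, $\|y-\gamma\|_U\le2\epsilon e^{C_2\nu}\le1$, and so
$\|e^y-1\|_U\le4\epsilon e^{C_2\nu}$. In this case take $G_1=0$ and
$G_2=\Phi_2(e^y-1)$. The lemma is proved.
\end{proof}

{\bf Proof of Theorem \ref{T1}.}
Let $\xi_1=f(Z)$, $\xi_2=g(Z)$ and $L=\log(1/\Delta)$. Since $\TV\le2$, we may
assume that $\Delta$ is smaller than any given absolute constant. Then neither
variable is constant, so they have densities $\rho_1,\rho_2$. Let
$u=\rho_1-\rho_2$ and $D=F_1-F_2$. We have to show that $\|u\|_1\le CL\Delta$.

\emph{Step 1: normalization.} Rescale so that $\max\{\sigma_1,\sigma_2\}=1$.
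Chebyshev's inequality and $\Delta<1/2$ give $|\mu_1-\mu_2|\le4$. All
$|\lambda_j|$ are at most $\sqrt2$, so \eqref{K2}, taken at imaginary $t$, gives
$\mathbb{E}e^{\pm(\xi_p-\mu_p)/2}\le C$. Thus
$|D(x)|\le\min\{\Delta,Ce^{-|x-\mu_1|/2}\}$, and
\begin{equation}\label{W1}
\|D\|_1\le CL\Delta .
\end{equation}
In particular, $|\varphi_1(1)-\varphi_2(1)|\le CL\Delta$. By Lemma \ref{L1}(i),
$|\varphi_p(1)|\le3^{-1/4}<0.76$ if $\sigma_p=1$, while
$|\varphi_p(1)|\ge e^{-1/8}>0.88$ if $\sigma_p\le1/2$. Hence
$1/2\le\sigma_p\le1$ for both $p$.

Let $N_p$ be the largest integer $k\ge1$ with $\psi_p(2^{k-1})\le4L$. We may
assume that $N_1\le N_2$. By Lemma \ref{L1},
\begin{equation}\label{budget}
N_p\le CL,\qquad\psi_p(2^{N_p+2})\le CL,\qquad
\sum_{k\le N_p}V_p(2^k)\le CL .
\end{equation}
Let $R=2^{N_1+2}$. Each fraction in \eqref{K1}, multiplied by its own factor
$(1+\lambda_j^2t^2)^2$, is a polynomial bounded by $C(\lambda_j^2+b_j^2)R^4$ on
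$|t|=R$. So $M(R)\le CR^5\Pi(R)$. Since $\log\Pi(R)\le8\psi_1(R)+8\psi_2(R)$, we
obtain
\begin{equation}\label{M}
\log M(2^{N_1+2})\le CL .
\end{equation}

\emph{Step 2: choice of the cutoffs.} Split $\{1,\ldots,N_2\}$ into the sets
\begin{gather*}
A_1=\{k\le N_1\colon M(2^{k+1})\le\Delta\},\qquad
A_2=\{k\le N_1\colon M(2^{k+1})>\Delta\},\\
A_3=\{k\colon N_1<k\le N_2\}.
\end{gather*}
Put $m_k=2$ on $A_1$, $m_k=C\nu(2^k)$ on $A_2$, and $m_k=C(1+V_2(2^k))$ on
$A_3$. We take $C\ge2$ so large that the index of $w$ (for $k\in A_2$) or of
$\varphi_2$ (for $k\in A_3$) at scale $2^k$ is at most $m_k$. If $A_2$ is not
empty, it has the form $\{k_0,\ldots,N_1\}$, and by \eqref{M}
$$
\sum_{k\in A_2}\log\frac{M(2^{k+2})}{M(2^{k+1})}
=\log\frac{M(2^{N_1+2})}{M(2^{k_0+1})}\le CL .
$$
Together with \eqref{budget} this gives $\sum_km_k\le CL$. For $k\ge0$ let
$$
\ell_k=\Bigl\lceil\sum_{j=1}^{N_2}2^{1-|j-k|}m_j\Bigr\rceil .
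$$
For $1\le k\le N_2$, the numbers $\ell_{k-1}$ and $\ell_k$ are at least $m_k$
and differ by a factor of at most $3$. Moreover,
\begin{equation}\label{ell}
\sum_{k=1}^{N_2}\ell_k\le CL .
\end{equation}
For $k\ge1$ let $T_k$ be the Fourier multiplier with symbol
$\chi_{\ell_k}(2^{-k}t)-\chi_{\ell_{k-1}}(2^{1-k}t)$. Lemma \ref{L2} applies to
it with $r=2^k$. The symbols telescope, so
$u=u*\check\chi_{\ell_0}+\sum_{k\ge1}T_ku$ in the sense of distributions. By
\eqref{bern} and \eqref{W1},
$$
\|u*\check\chi_{\ell_0}\|_1=\|D*\check\chi_{\ell_0}'\|_1\le CL\Delta .
$$
It remains to show that $\sum_k\|T_ku\|_1\le CL\Delta$.

\emph{Step 3: the bands.} We write $r=2^k$.

Let $k>N_p$, so that $\psi_p(r/2)>4L$. By Lemma \ref{L1},
$V_p(r)\le C\psi_p(r/2)$ and $e^{-\psi_p(r/2)}\le Cr^{-1/2}$. Lemma \ref{L2}(b)
with $G=\Phi_p$ gives
\begin{equation}\label{high}
\|T_k\rho_p\|_1\le C(1+V_p(r))e^{-\psi_p(r/2)}\le Ce^{-\psi_p(r/2)/2}
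\le C\Delta\,2^{-k/8}.
\end{equation}
So the bands with $k>N_2$ contribute at most $C\Delta$.

Let $k\in A_1$. By the Schwarz lemma, $|H(t)|\le\Delta t/(2r)$ for $0<t\le2r$.
Since $\Pi(t)\ge1$ and $h(0)=0$, we have $|h'|\le\Delta/(2r)$ and $|h|\le\Delta$
on $(0,2r]$. Lemma \ref{L2}(b) with $G(z)=\Phi_2(z)(e^{h(rz)}-1)$ gives
$\|T_ku\|_1\le C(1+V_2(r))\Delta$.

Let $k\in A_2$. Parts (c) and (a) of Lemma \ref{L2} give
$\|T_ku\|_1\le C\ell_k\Delta$.

Let $k\in A_3$. Then $\|T_k\rho_1\|_\infty\le Cre^{-\psi_1(r/2)}\le Cr\Delta$ by
Fourier inversion, and $\|T_ku\|_\infty\le Cr\Delta$ by Lemma \ref{L2}(a). Hence
$\|T_k\rho_2\|_\infty\le Cr\Delta$. Lemma \ref{L2}(c), applied to $\rho_2$,
gives $\|T_k\rho_2\|_1\le C\ell_k\Delta$. In view of \eqref{high},
$\|T_ku\|_1\le C\ell_k\Delta$.

Summing over $k$ and using \eqref{budget} and \eqref{ell}, we complete the
proof.
\qed

\section{Sharpness for centered vectors}

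\begin{theorem}\label{T2}
For $n\ge1$ and $\delta\in(0,1]$, let $S_n(\delta)$ be the supremum of
$\TV(|X|,|Y|)$ over centered, possibly degenerate, normal vectors $X,Y$ in
$\R^n$ with $\Kol(|X|,|Y|)\le\delta$. Then
$$
\frac1{22}\,\delta\min\{n,\log(e/\delta)\}\le S_n(\delta)
\le C\delta\min\{n,\log(e/\delta)\}.
$$
\end{theorem}

We use two classical forms of Descartes' rule (see \cite[Part V]{PS}). A nonzero
function $\sum_{j=1}^m(\alpha_j+\beta_jx)e^{-jx}$ has at most $2m-1$ real zeros,
counting multiplicities. A nonzero Laplace transform
$\int_0^\infty e^{-sx}\omega(s)\,ds$ has, in its half-line of convergence, no
more zeros than $\omega$ has sign changes.

\begin{lemma}\label{L4}
For centered normal vectors $X,Y$ in $\R^n$ one has
$$
\TV(|X|,|Y|)\le6n\,\Kol(|X|,|Y|).
$$
\end{lemma}

\begin{proof}
The claim is trivial if $X=0$ or $Y=0$. By approximation we may assume that each
covariance matrix has $n$ distinct positive eigenvalues. Put
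$P_1(s)=\det({\rm Id}-2s\Sigma_X)$ and $P_2(s)=\det({\rm Id}-2s\Sigma_Y)$. We
may assume that $P_1\ne P_2$. Invert the moment generating function
$P_p^{-1/2}$ and fold the contour onto the two sides of the positive half-axis.
This gives Smirnov's formula for the densities of $|X|^2$ and $|Y|^2$:
$$
\rho_p(x)=\frac1\pi\int_0^\infty e^{-sx}\epsilon_p(s)|P_p(s)|^{-1/2}\,ds,
\qquad x>0 .
$$
Here $\epsilon_p(s)=\sin(\pi k/2)$ if $P_p$ has $k$ zeros in $(0,s)$.

Let $\omega=\epsilon_1|P_1|^{-1/2}-\epsilon_2|P_2|^{-1/2}$, and consider a
component of the set $\{s>0\colon P_1(s)P_2(s)\ne0\}$. If
$\epsilon_1\ne\epsilon_2$ there, then $\omega$ has constant sign. If
$\epsilon_1=\epsilon_2=0$, then $\omega=0$. If $\epsilon_1=\epsilon_2\ne0$, then
$P_1$ and $P_2$ are negative, and $\omega$ vanishes only where $P_1=P_2$. So
$\omega$ has at most $3n$ sign changes, and $\rho_1-\rho_2$ has at most $3n$
positive zeros. The function $F_1-F_2$ is monotone between these zeros and
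vanishes at $0$ and at $\infty$. Its variation is therefore at most
$6n\|F_1-F_2\|_\infty$. The lemma is proved.
\end{proof}

For the examples, note that an exponential variable with rate $\alpha$ has the
law of $(Z_1^2+Z_2^2)/(2\alpha)$. Hence, if a polynomial $P$ of degree $m$ has
$m$ negative roots and $P(0)=1$, then $1/P(s)=\mathbb{E}e^{-s|X|^2}$ for a
centered normal vector $X$ in $\R^{2m}$.

\begin{lemma}\label{L5}
Let $m\ge1$ and $0<\delta\le e^{-10m}$. There are centered normal vectors $X,Y$
in $\R^{2m}$ such that $\Kol(|X|,|Y|)\le\delta$ and $\TV(|X|,|Y|)\ge m\delta$.
\end{lemma}

\begin{proof}
Let $P(s)=\prod_{j=1}^m(1+s/j)$. For a real polynomial $Q$ of degree $d\le m-1$,
let $G_Q$ be the function on $[0,\infty)$ with Laplace transform $Q/P^2$. It has
the form $\sum_{j=1}^m(\alpha_j+\beta_jx)e^{-jx}$ and vanishes at $0$ to order
$2m-d-1$. So it has at most $d$ positive zeros.

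The functions $G_Q$ form a finite-dimensional space and vanish at $0$ and at
$\infty$. Hence there is a compact interval $J\subset(0,\infty)$ on which each
of them attains its uniform norm. The $G_Q$ with $\deg Q\le m-2$ form a Haar
space of dimension $m-1$ on $J$. Subtract from $G_{s^{m-1}}$ its best
approximation on $J$ from this space, and normalize. By Chebyshev's alternation
theorem we obtain $G=G_Q$ with $\|G\|_\infty=1$ that takes the values $\pm1$
alternately at some points $x_1<\ldots<x_m$.

We now estimate $Q$. Since $|G|\le1$, we have $|Q(l)|\le P(l)^2/l\le16^m$ for
$l=1,\ldots,m$. Lagrange interpolation at these points gives, for $1\le j\le m$,
$$
|Q(-j)|\le16^m\,\frac{(2m)!}{m!}\sum_{l=1}^m\frac1{(l-1)!\,(m-l)!}\le m\,128^m .
$$
Also $|P'(-j)|=(j-1)!\,(m-j)!/m!\ge2^{-m}/m$. Therefore
$$
\frac{Q(s)}{P(s)}=\sum_{j=1}^m\frac{r_j}{s+j},\qquad
S:=\sum_{j=1}^m|r_j|\le m^3\,256^m .
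$$
Let $\varepsilon=3\delta/4$. Then $8mS\varepsilon\le6m^4\,256^me^{-10m}\le1$.
Put
$$
P_\varepsilon(s)=P(s)+\varepsilon sQ(s).
$$
At the points $s=-\frac12,-\frac32,\ldots,-m-\frac12$ we have
$|\varepsilon sQ/P|\le(2m+1)S\varepsilon<1$. So $P_\varepsilon$ has the same
alternating signs there as $P$, and it has $m$ negative roots. Let $|X|^2$ and
$|Y|^2$ have Laplace transforms $1/P$ and $1/P_\varepsilon$, and let $D$ be the
difference of their distribution functions.

The Laplace transform of $D$ is $\varepsilon Q/(PP_\varepsilon)$. The function
$sQ/P=\sum_jr_j\bigl(1-\frac j{s+j}\bigr)$ is the Laplace transform of a signed
measure $\nu$ of total variation at most $2S$. Comparing transforms, we get
$$
D+\varepsilon\,\nu*D=\varepsilon G .
$$
Since $2S\varepsilon\le1/4$, this yields $\|D\|_\infty\le4\varepsilon/3=\delta$
and $\|D-\varepsilon G\|_\infty\le\varepsilon/3$. Thus the values
$D(x_1),\ldots,D(x_m)$ alternate in sign and have modulus at least
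$2\varepsilon/3=\delta/2$. As $D$ vanishes at $0$ and at $\infty$, its variation
is at least $m\delta$. The lemma is proved.
\end{proof}

{\bf Proof of Theorem \ref{T2}.}
The upper bound follows from Theorem \ref{T1} and Lemma \ref{L4}, because
$\delta\log(e/\delta)$ increases on $(0,1]$. For the lower bound, let
$$
m=\min\bigl\{\lfloor n/2\rfloor,\lfloor\tfrac1{10}\log(1/\delta)\rfloor\bigr\}.
$$
If $m\ge1$, then $m\ge\frac1{22}\min\{n,\log(e/\delta)\}$, and we apply Lemma
\ref{L5} and add zero coordinates. If $m=0$, then
$\min\{n,\log(e/\delta)\}\le11$. In this case take $X=Z$ and $Y=tZ$, with
$t\in[0,1)$ chosen so that $\Kol(|X|,|Y|)=\delta$, and use $\TV\ge2\Kol$.
\qed

\begin{remark}\label{rem}{\rm
In Lemma \ref{L5}, the $k$-th largest eigenvalue of each covariance matrix lies
in $[1/(k+2),1]$ for all $k\le2m$. So the logarithm in \eqref{main1} remains
necessary if any fixed number of eigenvalues is assumed to stay away from zero
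and infinity.}
\end{remark}

\section{Shifted vectors}

\begin{theorem}\label{T3}
For every $\varepsilon>0$ there is $c(\varepsilon)>0$ such that, for every
$n\ge1$, there are centered normal vectors $X,Y$ in $\R^n$ and $a\in\R^n$ for
which \eqref{main3} holds.
\end{theorem}

Let $R_n\in[2,\infty]$ be the supremum of the ratio $\TV/\Kol$ over the pairs
$|X-a|$, $|Y-a|$ in $\R^n$ with different laws. It is nondecreasing in $n$. Let
$\mathcal{B}_p$ be the class of random variables
$$
\xi=b_0Z_0+\sum_{k=1}^{p-1}\Bigl(\frac{\lambda_k}2Z_k^2+b_kZ_k\Bigr),\qquad
b_0>0,\quad\lambda_k>0,
$$
where $Z_0,Z_1,\ldots$ are independent and standard normal. The density $\rho$
of such a variable belongs to the Schwartz class. Put
$$
\kappa_j(\xi)=\frac{\|\rho^{(j+1)}\|_1}{\|\rho^{(j)}\|_\infty},\qquad
\kappa(p,j)=\sup_{\xi\in\mathcal{B}_p}\kappa_j(\xi),\qquad
\xi_\tau=\xi+\frac\tau2Z_0^2 .
$$
For $\tau>0$ the variable $\xi_\tau$ is, up to an additive constant, the squared
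norm of a shifted normal vector in $\R^p$. The next three lemmas show that $R_n$
dominates $\kappa$, that $\kappa$ adds up over widely separated scales, and that
one scale with boundedly many variables contributes almost $j$.

\begin{lemma}\label{L6}
One has $R_{p+2j+2}\ge\kappa(p,j)$.
\end{lemma}

\begin{proof}
Let $P(s)=\prod_{l=1}^{j+1}(1+s/l)$. Fix $\gamma>0$ so small that
$\tilde P=P+\gamma s^{j+1}$ has $j+1$ negative roots. Let $\zeta,\tilde\zeta$
have Laplace transforms $1/P$ and $1/\tilde P$. They are squared norms of
centered normal vectors in $\R^{2j+2}$. Take $\xi\in\mathcal{B}_p$ with density
$\rho$, and let $\xi,\zeta,\tilde\zeta$ be independent. Since
$1/P-1/\tilde P=\gamma s^{j+1}/(P\tilde P)$, the distribution functions of
$\xi+\alpha\zeta$ and $\xi+\alpha\tilde\zeta$, where $\alpha>0$, differ by
$$
\gamma\alpha^{j+1}\,\mathbb{E}\,\rho^{(j)}\bigl(x-\alpha(\zeta+\tilde\zeta)\bigr).
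$$
So the ratio $\TV/\Kol$ for this pair tends to $\kappa_j(\xi)$ as $\alpha\to0$.
For fixed $\alpha$ this ratio is at most $R_{p+2j+2}$, as one sees by replacing
$\xi$ with $\xi_\tau$ and letting $\tau\to0$. The lemma is proved.
\end{proof}

\begin{lemma}\label{L7}
Let $p$ be even and $l:=j-p/2\ge0$. Then, for every $p'\ge1$,
$$
\kappa(p+p',j)\ge\kappa(p,j)+\kappa(p',l).
$$
\end{lemma}

\begin{proof}
Let $\xi\in\mathcal{B}_p$ and $\zeta\in\mathcal{B}_{p'}$ be independent, with
densities $\rho$ and $\varrho$. Constants in this proof may depend on
$\xi,\zeta,j$, and we let $\tau\to0$. By \eqref{K} and the identity
$$
-\frac{b^2t^2}{2(1-i\lambda t)}
=\frac{b^2}{2\lambda^2}\Bigl(\frac1{1-i\lambda t}-1-i\lambda t\Bigr),
$$
the characteristic function $\varphi_\tau$ of $\xi_\tau$ satisfies
\begin{equation}\label{asym}
\varphi_\tau(t)=c_\tau e^{ia_\tau t}(-it)^{-p/2}\bigl(1+O(\tau)\bigr),\qquad
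|t|\ge\tau^{-4},
\end{equation}
where $c_\tau=c\,\tau^{-1/2}e^{-b_0^2/(2\tau^2)}$ and
$a_\tau=-b_0^2/(2\tau)+O(1)$. Put
$A=\|\rho^{(j)}\|_\infty/\|\varrho^{(l)}\|_\infty$ and define $\alpha$ by
$c_\tau=A\alpha^{l+1}$. Then $\alpha\to0$. Let $\theta$ be the density of
$\xi_\tau+\alpha\zeta\in\mathcal{B}_{p+p'}$. We claim that
\begin{equation}\label{split}
\sup_x\Bigl|\theta^{(j)}(x)-\rho^{(j)}(x)
-A\varrho^{(l)}\Bigl(\frac{x-a_\tau}\alpha\Bigr)\Bigr|\to0 .
\end{equation}
The Fourier transforms of the three terms are
$$
W_1=(-it)^j\varphi_\tau(t)\hat\varrho(\alpha t),\quad
W_2=(-it)^j\hat\rho(t),\quad
W_3=c_\tau e^{ia_\tau t}(-it)^l\hat\varrho(\alpha t).
$$
It suffices to check that $\|W_1-W_2-W_3\|_1\to0$. The norm $\|W_3\|_1$ does not
depend on $\tau$. So on $\{|t|\ge\tau^{-4}\}$ the integral of $|W_1-W_3|$ is
$O(\tau)$ by \eqref{asym}, and the integral of $|W_2|$ tends to zero. On
$\{|t|\le\tau^{-4}\}$ the integral of $|W_3|$ is
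$O(c_\tau\tau^{-4l-4})=o(1)$. On the same set the integral of $|W_1-W_2|$ tends
to zero, because $W_1\to W_2$ pointwise and
$|\varphi_\tau(t)|\le e^{-b_0^2t^2/4}+e^{-b_0^2/(4\tau^2)}$. This proves
\eqref{split}.

The last two terms in \eqref{split} have equal uniform norms. Each of them tends
to zero where the other is concentrated, since $a_\tau\to-\infty$ and
$\alpha\to0$. Hence $\|\theta^{(j)}\|_\infty\to\|\rho^{(j)}\|_\infty$.
Estimating the variation of $\theta^{(j)}$ from below on finite sets of points,
we also get
$$
\liminf_{\tau\to0}\|\theta^{(j+1)}\|_1
\ge\|\rho^{(j+1)}\|_1+A\|\varrho^{(l+1)}\|_1 .
$$
Thus $\kappa(p+p',j)\ge\kappa_j(\xi)+\kappa_l(\zeta)$. The lemma is proved.
\end{proof}

In the last lemma we choose $\xi$ so that $t^j\hat\rho(t)$ has a very flat
maximum of the modulus at $t=1$, while its phase is curved there. Flatness comes
from the one-sided Gauss--Radau approximation of the logarithm, which has been
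used in another context in \cite{BFF}. Recall the Gauss--Radau rule with $q$
interior nodes (see \cite[Section 2.7]{DR}). Its remaining node is the left
endpoint of the interval, and its weights are positive. For a smooth function
$F$, the integral minus the quadrature sum equals $c'F^{(2q+1)}(y^*)$ at some
point $y^*$ of the interval, where $c'>0$ depends only on $q$ and the interval.

\begin{lemma}\label{L8}
Let $p\ge4$ be even. There is $c(p)>0$ such that $\kappa(p,j)\ge c(p)j^{1-1/p}$
for all $j\ge1$.
\end{lemma}

\begin{proof}
Constants in this proof may depend on $p$. Let $p=2q+2$ and $\alpha\in(0,1)$.
Applying the Gauss--Radau rule on $[0,\alpha]$ and on $[\alpha,1]$, we get nodes
$0=y_0<y_1<\ldots<y_{p-1}<1$ and weights $w_k>0$. For $t>0$ let
$$
F_t(y)=\frac{t^2-1}{1+y(t^2-1)},\qquad
\Theta(t)=\frac12\sum_kw_kF_t(y_k)-\log t .
$$
We have $\int_0^1F_t\,dy=2\log t$ and $F_t^{(p-1)}=-(p-1)!\,F_t^p$. Hence
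$\Theta(t)>0$ for $t\ne1$, and $\Theta(t)=O((t-1)^p)$ near $1$. Also
$\Theta(t)\to\infty$ as $t\to0$, and $\Theta(t)\ge ct^2$ for large $t$ because
$y_0=0$.

Define $\xi\in\mathcal{B}_p$ by $\lambda_k^2=y_k/(1-y_k)$ and
$b_k^2=jw_k/(1-y_k)^2$. Then
$$
\frac{b_k^2t^2}{1+\lambda_k^2t^2}=jw_k\Bigl(F_t(y_k)+\frac1{1-y_k}\Bigr).
$$
So its density $\rho$ satisfies, for $t>0$,
$$
t^j\hat\rho(t)=A_j\,e^{-j\Theta(t)-ij\Xi(t)}\prod_k(1-i\lambda_kt)^{-1/2},\qquad
\Xi(t)=\frac12\sum_k\frac{w_k}{(1-y_k)^2}\,\frac{\lambda_kt^3}{1+\lambda_k^2t^2},
$$
with a constant $A_j>0$. Differentiation gives
$$
\Xi''(1)=\sum_kw_k(3-4y_k)\sqrt{\frac{y_k}{1-y_k}} .
$$
As $\alpha\to0$, the node $\alpha$ contributes $3w\sqrt\alpha+O(\alpha)$ to this
sum, where $w>0$ is the endpoint weight of the rule on $[0,1]$. The other nodes
contribute a constant plus $O(\alpha)$. So the sum is not constant in $\alpha$,
and we fix $\alpha$ for which $\Xi''(1)\ne0$.

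Choose an interval around $1$ on which $|\Xi''|\ge c$ and the analytic function
$\Theta$ is monotone on each side of $1$. There $e^{-j\Theta}$ has variation at
most $2$, while the integral of $(1+t)e^{-j\Theta(t)}$ over the rest of
$(0,\infty)$ is $O(e^{-cj})$. Fourier inversion and van der Corput's lemma for
the second derivative (see \cite[Chapter VIII, \S1.2]{St}) give
$$
\|\rho^{(j)}\|_\infty+\|\rho^{(j+1)}\|_\infty\le CA_jj^{-1/2}.
$$
Since $j\Theta(t)\le C$ for $|t-1|\le\frac12j^{-1/p}$, Plancherel's theorem
gives $\|\rho^{(j+1)}\|_2^2\ge cA_j^2j^{-1/p}$. Therefore
$$
\kappa_j(\xi)\ge
\frac{\|\rho^{(j+1)}\|_2^2}{\|\rho^{(j+1)}\|_\infty\|\rho^{(j)}\|_\infty}
\ge cj^{1-1/p}.
$$
The lemma is proved.
\end{proof}

{\bf Proof of Theorem \ref{T3}.}
Fix an even $p\ge4$ with $1/p\le\varepsilon$, and let $j=Np$ with $N\ge1$. By
Lemmas \ref{L6}, \ref{L7} and \ref{L8},
$$
R_{3j+2}\ge\kappa(Np,j)\ge\sum_{k=0}^{N-1}\kappa(p,j-kp/2)
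\ge c(p)N(j/2)^{1-1/p}\ge\frac{c(p)}{2p}\,j^{2-\varepsilon}.
$$
Since $R_n$ is nondecreasing and $R_n\ge2$, the theorem follows.
\qed

\section{Applications}

The constant in Theorem \ref{T1} does not depend on $n$, so the bound passes to
infinite dimensions.

\begin{corollary}
The bound \eqref{main1} holds for any two elements of the sum of the Wiener
chaoses of orders $0$, $1$ and $2$. In particular, it holds for the norms of two
Gaussian elements, with arbitrary means, of a separable Hilbert space.
\end{corollary}

\begin{proof}
The claim is trivial if one of the variables is constant. Otherwise both laws
have no atoms, and both variables are $L^2$-limits of second degree polynomials
in finitely many normal variables. It remains to pass to the limit in Theorem
\ref{T1}. For the last claim, square the norms.
\end{proof}

We finally return to the comparison made in \cite{Kos}.

\begin{corollary}\label{cor}
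Let $X,Y$ be centered normal vectors in $\R^n$ with
$\Lambda_{2X},\Lambda_{2Y}>0$, let $a\in\R^n$, and let $\beta$ be as in
\eqref{GNSU}. If $0<\beta\le1$, then
$$
\TV(|X|,|Y-a|)\le C\beta\log(e/\beta).
$$
\end{corollary}

\begin{proof}
Apply Theorem \ref{T1} to $|X|^2$ and $|Y-a|^2$. Then use \eqref{GNSU} and the
monotonicity of $x\log(e/x)$ on $(0,1]$.
\end{proof}

Up to the logarithm, this gives in total variation both the constant of
\cite{GNSU} and the quadratic decay in $a$. We do not claim that the logarithm
is needed in this particular inequality. Theorem \ref{T2} shows that it cannot
be removed by a dimension-free argument that uses only the value of the
Kolmogorov distance.

\end{document}
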